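# The Price of Universality in the Error Exponent of Closeness Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closeness test decides whether several samples come from the same distribution. Acharya, Das, Jafarpour, Orlitsky and Pan (2011) asked how well one test can do, on an arbitrary discrete alphabet, against the best label-invariant test designed with knowledge of the distributions. If the informed test has error $e^{-L}$ with two samples of size $n$, their test is near optimal once $L$ is of order $n^{2/3}$. Neither the true threshold nor the unavoidable loss was known. We determine both up to logarithmic factors. For $n^{1/3}\le L\le cn$, the best universal test has error $\exp(-L+\tilde\Theta((nL)^{1/4}))$. It thus attains the informed exponent, with its exact leading constant, once $L$ exceeds $n^{1/3}$ by a polylogarithmic factor, and it cannot do so when $L=O(n^{1/3})$. For $K$ samples the loss is $\tilde\Theta((nL^{K-1})^{1/(K+2)})$ and the threshold is unchanged. As an application, we show that above the threshold a universal two-sample test needs $n+\tilde\Theta(n^{5/4}L^{-3/4})$ observations to match the informed error.

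## 1 Introduction

Closeness testing asks whether two samples were generated by the same distribution. For text and similar data, the alphabet can be much larger than the samples. Minimax guarantees then require a bound on the alphabet size and a prescribed distance between the distributions. Competitive testing [1, 2] requires neither. It compares a universal test with an *oracle* that knows the distributions but must be invariant under relabeling of the symbols.

On a fixed finite alphabet, the method of types shows that universality costs only $O(\log n)$ in the logarithm of the error probability [7, 9, 13]. On arbitrary alphabets much less is known. The test of [1] is near optimal when the oracle's error is at most $\exp(-14n^{2/3})$, a threshold that comes from counting joint profiles. At constant error, [2] shows that $\tilde O(n^{3/2})$ samples suffice to match an oracle with $n$ samples, and that $\tilde\Omega(n^{7/6})$ are necessary. For uniformity testing the overhead is polylogarithmic [5]. These results do not say at which error level universality becomes free, or what it costs beyond that level.

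For a single distribution, counting profiles is known to be wasteful. The redundancy of patterns is $\tilde\Theta(n^{1/3})$ [3]. Han and Shiragur [12] showed that profile maximum likelihood turns an error $\delta$ into $\delta^{1-c}\exp(O(n^{1/3+c}))$ for every $c>0$. A sharp answer to our question cannot give up a fixed fraction of the exponent in this way. The difficulty is that an error of probability $e^{-L}$ is caused by data that are atypical under both hypotheses. There the likelihood is sensitive to changes in the counts that are much smaller than a standard deviation.

Our first contribution is a method of types for unlabeled samples that remains accurate on such data. Where the counts are well explained by both hypotheses, we resample them while preserving local moments. Elsewhere we move them by a martingale, which is harmless because the likelihood of a pattern is log-convex in the counts. This yields a universal test that loses only $\tilde O((nL)^{1/4})$ of an oracle exponent $L$.

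Our second contribution is a converse of the same order, which holds even if the universal test receives a few more samples. The two bounds identify the price of universality, both in the exponent and in the sample size, for every fixed number of distributions.

Section 2 sets up the problem, and Section 3 states the main results. Section 4 applies them to sample complexity. The longer proofs are in the appendices.

## 2 Symmetric tests, price of universality, and unlabeled counts

We fix an integer $K\ge2$ and a countably infinite alphabet $\mathcal X$. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $K$. The notation $\tilde O(\cdot)$ also hides a factor $(\log n)^C$. We assume that $n$ is large in terms of $K$. For $y\in\mathbb N^K$, with $0\in\mathbb N$, we write $|y|=\sum_jy_j$, $y!=\prod_jy_j!$ and $\lambda^y=\prod_j\lambda_j^{y_j}$.

**Symmetric tests.** We observe $n$ independent draws from each coordinate of $\mathbf P=(P_1,\dots,P_K)$. The null hypothesis is that all $P_j$ equal some $R$, and we write $R$ for the tuple $(R,\dots,R)$ as well. A test $\psi$ maps the data to a probability of rejection. It is *symmetric* if it is unchanged when one bijection of $\mathcal X$ is applied to all observations. Its error at $\mathbf P$ is
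$$\operatorname{err}(\psi,\mathbf P)=\max\Big\{\sup_R\mathbb E_R\psi,\ \mathbb E_{\mathbf P}(1-\psi)\Big\}.$$
Following [1, 2], let $\mathcal D(n,L)$ be the set of $\mathbf P$ at which some symmetric test with sample size $n$ has error at most $e^{-L}$.

**Price of universality.** The price in the exponent is
$$\Gamma(n,L)=L+\log\,\inf_\psi\sup_{\mathbf P\in\mathcal D(n,L)}\operatorname{err}(\psi,\mathbf P),$$
where $\psi$ ranges over all tests with sample size $n$. Always $\Gamma\le L$. We also let $N(n,L)$ be the least sample size at which one test has error at most $e^{-L}$ throughout $\mathcal D(n,L)$. Both quantities will be governed by
$$\Delta=(nL^{K-1})^{1/(K+2)}.$$
If $n^{1/3}\le L\le n$, then $\sqrt L\le\Delta\le L$.

**Unlabeled counts.** In the Poisson model, symbol $a$ has $K$ independent Poisson counts with mean vector $\lambda_a=(nP_j(a))_j$. List the nonzero count vectors in uniformly random order as $z=(z_1,\dots,z_k)$, and call the $z_i$ *entries*. The *assignment* is the injection $\pi$ that sends each position to its symbol. The laws of $(z,\pi)$ and of $z$ are
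$$f_{\mathbf P}(z,\pi)=\frac{e^{-Kn}}{k!}\prod_{i=1}^k\frac{\lambda_{\pi(i)}^{z_i}}{z_i!},\qquad f_{\mathbf P}(z)=\sum_\pi f_{\mathbf P}(z,\pi).\tag{1}$$
Let $\mathcal Z$ be the set of lists whose $K$ totals equal $n$, and $\mathcal Z_+$ the set of lists whose totals are all at least $n$. Conditioning on $\mathcal Z$ recovers the original model, and $f_{\mathbf P}(\mathcal Z)\ge(e\sqrt n)^{-K}$. Define the overlap
$$\Omega(\mathbf P,R)=\sum_{z\in\mathcal Z_+}\min\{f_{\mathbf P}(z),f_R(z)\}.$$

**Lemma 1.** *If $\mathbf P\in\mathcal D(n,L)$, then $\Omega(\mathbf P,R)\le2e^{-L}$ for every $R$.*

*Proof.* Given $z\in\mathcal Z_+$, name its entries by arbitrary distinct symbols, shuffle each sample, keep its first $n$ points, and apply the oracle. By symmetry, the resulting rejection probability $\Psi(z)$ satisfies $\sum_{\mathcal Z_+}f_R\Psi\le e^{-L}$ and $\sum_{\mathcal Z_+}f_{\mathbf P}(1-\Psi)\le e^{-L}$. Add these inequalities. ∎

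## 3 Main results

The main step is to bound the contribution of a single list to the overlap, uniformly over all distributions.

### 3.1 A method of types for unlabeled samples

**Theorem 1.** *Let $n^{1/3}\le L\le n$. For every tuple $\mathbf P$, null or not, there is a set $\mathcal T(\mathbf P)\subset\mathcal Z$, closed under reordering, with $f_{\mathbf P}(\mathcal Z\setminus\mathcal T(\mathbf P))\le e^{-L}$. There is also a function $F\ge0$ on $\mathcal Z$, independent of the distributions, such that $\sum_zF(z)\le e^{\tilde O(\Delta)}$ and*
$$\min\{f_{\mathbf P}(z),f_R(z)\}\le F(z)\,\Omega(\mathbf P,R)$$
*for all $\mathbf P$, all nulls $R$, and all $z\in\mathcal T(\mathbf P)\cap\mathcal T(R)$.*

The proof, in Appendix A, perturbs $z$ into a large class of lists that are almost as likely under both hypotheses. Only $e^{\tilde O(\Delta)}$ such classes are needed.

### 3.2 Achievable error exponent

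**Theorem 2.** *Let $n^{1/3}\le L\le n$. One symmetric test with sample size $n$ has error at most $\exp(-L+\tilde O(\Delta))$ at every $\mathbf P\in\mathcal D(n,L)$.*

*Proof.* With $\sup\varnothing=0$, set
$$S_1(z)=\sup\{f_{\mathbf P}(z):\mathbf P\in\mathcal D(n,L),\ z\in\mathcal T(\mathbf P)\},\qquad S_0(z)=\sup\{f_R(z):z\in\mathcal T(R)\}.$$
Reject when $S_1(z)>S_0(z)$. If $z$ lies in the set $\mathcal T$ of the true tuple and the decision is wrong, then $z$ has Poisson probability at most $\min\{S_0(z),S_1(z)\}$. By Theorem 1 and Lemma 1, this is at most $2e^{-L}F(z)$. Each error probability is therefore at most $(e\sqrt n)^Ke^{-L}(1+2\sum_zF(z))$. ∎

### 3.3 Optimality of the exponent

**Theorem 3.** *There are constants $c,C$ such that, for $C\log n\le L\le cn$, some integer $m\ge c\min\{L,\Delta\}$ has the following property. No test with sample size at most $n(1+m/L)$ has error at most $e^{-L+m}$ throughout $\mathcal D(n,L)$.*

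The proof is in Appendix B. As in [2], it uses symbols that the oracle can partly recognize from their frequencies. Theorems 2 and 3, together with $\Gamma\le L$, give the answer.

**Corollary.** *For $C\log n\le L\le cn$,*
$$c\min\{L,\Delta\}\le\Gamma(n,L)\le(\log n)^C\min\{L,\Delta\}.$$

In particular, $\Gamma=o(L)$ when $L$ exceeds $n^{1/3}$ by a sufficiently large power of $\log n$, whereas $\Gamma=\Omega(L)$ when $L=O(n^{1/3})$.

### 3.4 Discussions

**Origin of the rate.** The square root of a Poisson count fluctuates by $O(1)$. In square-root coordinates, consider a tube of length $B$ and width $J$ around the diagonal. It holds $\Delta=BJ^{K-1}$ distinguishable entries. These use $\Delta B^2$ observations and carry evidence $\Delta J^2$ against the null. Equating these to $n$ and $L$ gives the formula for $\Delta$. For $K=2$ we have $\Delta\le\sqrt n$, so the loss is polynomially smaller than $n^{2/3}$ over the whole range.

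**Stronger oracles.** Theorem 2 uses the oracle only through Lemma 1. It therefore also holds against an oracle that may choose a different symmetric test for each null $R$.

**Limitations.** The bounds differ by a polylogarithmic factor, and the constants depend on $K$. Unlike the tests of [1, 2], our test is not claimed to be computationally efficient.

## 4 Application to sample complexity

We now ask how many additional observations compensate for the loss in the exponent. Majority voting is too coarse for this purpose, because it multiplies the sample size. The following lemma, proved in Appendix C, handles small increases.

**Lemma 2.** *Let $n<N\le2n$, $\eta=1-n/N$ and $2\le L\le n$. Then*
$$\mathcal D(n,L)\subset\mathcal D\big(N,\ L+\eta L/2-C\log^2n\big).$$

**Theorem 4.** *For $n^{1/3}(\log n)^C\le L\le cn$,*
$$N(n,L)=n+\tilde\Theta(n\Delta/L).$$
*For two distributions this equals $n+\tilde\Theta(n^{5/4}L^{-3/4})$.*

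*Proof.* Theorem 3 gives the lower bound. For the upper bound, choose $N$ with $\eta\asymp(\log n)^{C'}\Delta/L$, where $C'$ is a large constant. The assumption on $L$ ensures $\eta\le1/2$. Lemma 2 raises the oracle's exponent to $L'=L+\eta L/2-O(\log^2n)\in[L,2L]$. Theorem 2, applied at $(N,L')$, gives a universal test with exponent $L'-\tilde O(\Delta)\ge L$. ∎

## 5 Conclusion

On arbitrary alphabets, a universal test can attain the error exponent of the best label-invariant oracle once that exponent exceeds $n^{1/3}$, up to logarithmic factors. We determined the remaining loss, in the exponent and in the sample size, to the same accuracy. Removing the logarithms and attaining these bounds in polynomial time remain open.

# Appendix

## A Proof of Theorem 1

### A.1 Two lemmas

The first lemma is an instance of Barvinok's interpolation method. It uses his theorem that a complex square matrix whose entries are all within $0.195$ of $1$ has nonzero permanent [4]. Local moments were used for unlabeled distributions in [10], and permanents for permutation mixtures in [11].

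**Lemma 3.** *Let $\theta_a,y_i,y_i'\in\mathbb R^K$ for $a,i\le k$, with all $|\langle\theta_a,y_i\rangle|$ and $|\langle\theta_a,y'_i\rangle|$ at most $1/20$. Suppose that the power sums $\sum_iy_i^\alpha$ and $\sum_i(y_i')^\alpha$ agree for all $\alpha\in\mathbb N^K$ with $|\alpha|\le r$. Then*
$$\big|\log\operatorname{per}(e^{\langle\theta_a,y_i\rangle})-\log\operatorname{per}(e^{\langle\theta_a,y'_i\rangle})\big|\le k3^{-r}.$$

*Proof.* Put $g(t)=\operatorname{per}(e^{t\langle\theta_a,y_i\rangle})/k!$. Since $e^{0.15}-1<0.195$, the function $\log g$ is analytic on $|t|\le3$. It vanishes at $0$ and has real part at most $0.15k$. By the Borel–Carathéodory inequality, its $l$th Taylor coefficient has modulus at most $0.3k3^{-l}$.

That coefficient is a symmetric polynomial of degree $l$ in the vectors $y_i$, so it is determined by their power sums of degree at most $l$. The two expansions therefore agree through order $r$. Summing their tails at $t=1$ proves the claim. ∎

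**Lemma 4.** *Let $V$ be an interval of $W\ge2$ integers and let $0<\varepsilon\le1$. There is a partition of $V$ into $O(\varepsilon^{-1/2}+\log W)$ intervals, called cells, and a random map $x\mapsto x'$ of the following form. The point $x$ either selects a cell, in which $x'$ is uniform, or makes an exceptional move to an endpoint of $V$. Moreover, $\mathbb Ex'=x$, and*
$$\sum_x\mathbb P(x\text{ selects }U)\le|U|\ \text{ for each cell }U,\qquad\sum_x\mathbb P(x\text{ is exceptional})\le\varepsilon W,\qquad\sum_x\operatorname{Var}x'\le\varepsilon W^3.$$

*Proof.* Take $V=\{0,\dots,w\}$ and make the endpoints cells. The points at distance in $[2^s,2^{s+1})$ from the nearer endpoint form at most two intervals. Cut these into as few cells as possible of size at most $\max\{1,\frac12\sqrt{\varepsilon w2^s}\}$. This uses $O(1+\sqrt{2^s/(\varepsilon w)})$ cells, and summing over $s$ gives the stated number.

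Let $\nu$ put mass $(1-\varepsilon)|U|$ at the center of each cell $U$, and additional mass $\varepsilon W/2$ at each endpoint. It has the same mass and mean as counting measure on $V$. We claim that it is larger in convex order. It suffices to compare the integrals of $x\mapsto(x-t)_+$ for $t\in[0,w]$.

Collapsing all cells to their centers lowers this integral only if $t$ lies strictly inside the hull of a cell $U$, and then by at most $|U|^2$. Moving all the mass equally to the two endpoints raises it by a concave function of $t$ that equals $t(w-t)/2$ at integers. On the hull of a cell at scale $s$ with $|U|\ge2$, this gain is at least $2^sw/4\ge|U|^2/\varepsilon$. The claim follows.

By Strassen's theorem [14], measures in convex order admit a martingale coupling. Apply this coupling, and replace each cell center by a uniform point of its cell. The mean and the first two bounds follow. The total law of the outputs is $1-\varepsilon$ times counting measure plus the endpoint masses, and comparing second moments gives the last bound. ∎

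We fix one such map for each $(W,\varepsilon)$ and translate it as needed. An interval with $W=1$ is a single cell and has no exceptional move.

### A.2 The sets $\mathcal T(\mathbf P)$

Write $\Lambda=\log n$ and $d(x,\lambda)=x\log(x/\lambda)-x+\lambda$. For $X\sim\mathrm{Poi}(\lambda)$ we use the standard bounds
$$\mathbb P(X=x)\le e^{-d(x,\lambda)},\qquad\mathbb P(d(X,\lambda)\ge u)\le2e^{-u},\qquad d(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2.\tag{2}$$
For $x\ge1$ we also have
$$d(x,\lambda)=x\,h(\log(\lambda/x)),\qquad h(g)=e^g-1-g\ge\tfrac13\min\{g^2,|g|\}.\tag{3}$$

The *cost* of entry $i$ under an assignment is $D_i=\sum_jd(z_{ij},\lambda_{\pi(i)j})$. The entry is *regular* if $D_i\le\Lambda^2$.

The *tile* with index $q\in\mathbb N^K$ is the set of $y\in\mathbb N^K$ with $q_j\le\Lambda\sqrt{y_j}<q_j+1$ for all $j$. It is *high* if $\min_jq_j\ge\Lambda^4$. A *shift* adds to the index a vector $v\in\mathbb Z^K$ with $\|v\|_\infty\le K+2$.

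Call $(z,\pi)$ *tame* if the following conditions hold.

* **(T1)** The irregular entries with $|z_i|\ge4$ have total cost at most $5L$.
* **(T2)** Let $v$ be a shift and $\mathcal U$ a set of high tiles that meet $[0,n]^K$. If $\mathcal U+v$ contains no regular entry, then $\mathcal U$ contains at most $\Lambda^2(L+|\mathcal U|)$ regular entries.

*Probability of (T1).* Let $X$ be the count vector of a symbol with mean $\lambda$, and let $D$ be its cost. We claim that $\mathbb E[e^{3D/4};|X|\ge4]\le C|\lambda|$. For $|\lambda|\ge1$ this follows from the tail bound in (2). For $|\lambda|<1$, the log-sum inequality gives $D\ge d(|X|,|\lambda|)$, so the first bound in (2) shows that the expectation is at most
$$\sum_{T\ge4}(T+1)^K(e|\lambda|/T)^{T/4}\le C|\lambda|.$$
Summing over the symbols,
$$\sum_a\mathbb E[e^{D/2};\,D>\Lambda^2,\ |X|\ge4]\le Cne^{-\Lambda^2/4}\le1.\tag{4}$$
By independence and Markov's inequality, (T1) fails with probability at most $e^{1-5L/2}$.

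*Probability of (T2).* Suppose that a high tile contains a point $y$ that is regular for a given symbol. By (3), $|\log(\lambda_j/y_j)|\le2\Lambda/\sqrt{y_j}$. In coordinate $j$, the tile and each of its shifts have $\Theta(\sqrt{y_j}/\Lambda)$ points, all within $O(\sqrt{y_j}/\Lambda)$ of $y_j$. On this range, consecutive Poisson probabilities have ratio $\exp(O(\Lambda/\sqrt{y_j}))$. The symbol therefore falls in the tile and in its shift with comparable probabilities.

Consequently, if $\mathcal U$ has $\mu$ regular entries in expectation, then $\mathcal U+v$ has at least $c\mu-1$, where (4) accounts for the irregular ones. Put $t=\Lambda^2(L+|\mathcal U|)$. If $\mu\le t/4$, then $\mathcal U$ has more than $t$ regular entries with probability at most $e^{-t/2}$. Otherwise $\mathcal U+v$ has none with probability at most $e^{1-ct/4}$. There are at most $n^{Ku}$ sets of $u$ tiles, so (T2) fails with probability at most $e^{-2L}$.

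Let $\mathcal T(\mathbf P)$ consist of the $z\in\mathcal Z$ with $f_{\mathbf P}(z)>0$ for which tame assignments carry at least half of $f_{\mathbf P}(z)$. Then $f_{\mathbf P}(\mathcal Z\setminus\mathcal T(\mathbf P))\le2(e^{1-5L/2}+e^{-2L})\le e^{-L}$.

### A.3 Structure of a list in both sets

Fix $z\in\mathcal T(\mathbf P)\cap\mathcal T(R)$, of length $k\le Kn$. We refer to $\mathbf P$ and $R$ as the two models. Set
$$B^2=\frac n\Delta,\qquad J^2=\frac L\Delta,\qquad Z(y)=\max_{j,j'}\big|\sqrt{y_j}-\sqrt{y_{j'}}\big|,\qquad\omega(y)=\frac{|y|}{B^2}+\frac{1+Z(y)^2}{J^2}.$$
Then $1\le J\le B$, $J^2\le\Delta$ and $BJ^{K-1}=\Delta$. Since $Z(y)^2\le|y|$,
$$\omega(y)/|y|\le3/J^2\qquad(y\ne0).\tag{5}$$

Under the null, (2) gives $Z(z_i)^2\le2D_i$. By (T1) and $\sum_i|z_i|=Kn$, all but $O(\Delta)$ entries lie in the *core*
$$\{y:|y|\le B^2,\ Z(y)\le2\Lambda J\}.$$
In square-root coordinates the core meets $\tilde O(\Delta)$ unit cubes. Hence $z$ occupies $\tilde O(\Delta)$ tiles.

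Call an assignment *stable* if no exchange of two of its values multiplies its weight in (1) by more than $n^3$. Each exchange is a bijection on assignments, so the unstable ones carry a fraction at most $k^2/n^3\le1/4$ of the weight.

By pigeonhole, each model has a family $\mathcal A$ of tame, stable assignments of positive weight with two properties. It carries a fraction $e^{-\tilde O(\Delta)}$ of $f(z)$, and the set of tiles containing a regular entry is the same for all its members.

A tile is *interior* if it is high and each of its shifts contains a regular entry in each model. Let $I$ be the set of positions with $|z_i|\ge\Lambda^7$ whose tile is not interior.

**Lemma 5.** *In each model and for each $\pi\in\mathcal A$:*

*(a) $\sum_{i\in I}D_i=\tilde O(L)$ and $\sum_{i\in I}\omega(z_i)=\tilde O(\Delta)$.*

*(b) If the tile of $z_i$ is within $\ell_\infty$ index distance $1$ of an interior tile, then $|\log(\lambda_{\pi(i)j}/z_{ij})|\le4\Lambda^2/\sqrt{z_{ij}}$ for all $j$.*

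*Proof.* (a) An entry of $I$ whose tile is not high has $Z^2\ge c\Lambda^7$. It is irregular under the null, so there are $O(L)$ such entries.

For each model and shift $v$, apply (T2) to the occupied high tiles whose $v$-shift has no regular entry. Together with (T1) and $\Delta\le L$, this gives $|I|=\tilde O(L)$. By (T1) again, $\sum_ID_i\le\Lambda^2|I|+5L$. The bound on $\omega$ follows from $Z^2\le2D_i$ under the null.

(b) Put $g_j=\log(\lambda_{\pi(i)j}/z_{ij})$, and let $j^*$ attain $\theta=\max_j\sqrt{z_{ij}}|g_j|$. Move the tile of $z_i$ by $K+1$ steps in coordinate $j^*$, in the direction of the sign of $g_{j^*}$. The resulting tile contains a regular entry $i'$. Exchanging $\pi(i)$ and $\pi(i')$ changes the logarithm of the weight by
$$\sum_j(z_{i'j}-z_{ij})\big(g_j-\log(\lambda_{\pi(i')j}/z_{ij})\big).$$
Here $z_{i'j}-z_{ij}=(2+o(1))u_j\sqrt{z_{ij}}/\Lambda$, where $|u_j|<1$ for $j\ne j^*$ and $K<u_{j^*}\operatorname{sign}g_{j^*}<K+2$. Regularity of $i'$ makes the subtracted logarithm $O(\Lambda/\sqrt{z_{ij}})$. The sum is therefore at least $\theta/\Lambda-O(1)$. By stability it is at most $3\Lambda$. ∎

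For $i\in I$, let $\bar D_i$ be the average of $D_i$ over $\mathcal A$, with weights proportional to (1). When $z_{ij}\ge1$, let $\bar g_{ij}$ be the corresponding average of $\log(\lambda_{\pi(i)j}/z_{ij})$. Convexity of $h$ and (3) give
$$z_{ij}\bar g_{ij}^2\le3\bar D_i+9\bar D_i^2/z_{ij}.\tag{6}$$
Call an entry *frozen* if it is outside the core, or if it belongs to $I$ and has $\bar D_i>J^2$ in either model. By Lemma 5(a), there are $\tilde O(\Delta)$ frozen entries.

### A.4 A random perturbation

**Boxes.** Partition $\mathbb N$ into consecutive windows, where a window starting at $x$ has $\max\{1,\lfloor\sqrt x/\Lambda^4\rfloor\}$ points. Choose an independent uniform cut point in each window. The half-open intervals between successive cut points are *sides*, and products of $K$ sides are *boxes*. The side containing $x$ is a singleton if $x<\Lambda^8$, and otherwise has $O(\sqrt x/\Lambda^4)$ points.

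For a box, let $y^\circ$ be the vector of left ends of the windows that contain its lower corner. To each side with at least two points, say the $j$th, apply Lemma 4 with
$$\varepsilon_j=\min\{1,\ \omega(y^\circ)y_j^\circ/|y^\circ|\}.$$
Replacing $y^\circ$ by any point of the box changes $\varepsilon_j$ by at most a constant factor. A cell of a box is a product of cells of its sides.

**The perturbation.** A *moment box* is a box that meets an interior tile. We construct a random list $z'$ and give each position a label.

1. In each occupied moment box, redraw the entries jointly among all tuples in that box with the same power sums up to degree $\lceil2\Lambda\rceil$, with probability proportional to $\prod1/z_i'!$. Label these positions by the box.
2. Leave the remaining frozen entries unchanged, and call them exceptional.
3. For every other entry, apply Lemma 4 independently to each coordinate. If some coordinate makes an exceptional move, call the entry exceptional. Otherwise label it by its box and the selected cell.

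An exceptional position is marked as such and labeled by $z_i'$. In step 3, only entries of $I$ can move.

**Choice of the cuts.** Fix a nonfrozen $i\in I$ and a coordinate $x=z_{ij}\ge\Lambda^8$, whose window has $\ell$ points. The side containing $x$ has $O(\ell)$ points and equals any given interval with probability $O(\ell^{-2})$. The parameter $\varepsilon_j$ takes at most $2^K$ values, each of order $\varepsilon=\min\{1,\omega(z_i)x/|z_i|\}$.

Sum the bounds of Lemma 4 over these values, over the lengths of the side, and over the positions of $x$ in it. Averaged over the cuts, step 3 then has exceptional probability $O(\varepsilon)$ and variance $O(\varepsilon\ell^2)=O(\varepsilon x)$ in this coordinate. By (5), (6) and $\bar D_i\le J^2$, we also have $\varepsilon x\bar g_{ij}^2=O(\bar D_i)$.

Lemma 5(a) and Markov's inequality now let us fix the cuts so that, summing over the coordinates that can move in step 3,
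$$\sum\mathbb P(\text{exceptional})=\tilde O(\Delta),\qquad\sum\frac{\operatorname{Var}z'_{ij}}{z_{ij}}=\tilde O(\Delta),\qquad\sum\bar g_{ij}^2\operatorname{Var}z_{ij}'=\tilde O(L)$$
in both models.

**A favorable event.** The increments $\xi_{ij}=z'_{ij}-z_{ij}$ of step 3 are independent and centered. They satisfy $\xi_{ij}^2\le z_{ij}$ and, by (6), $|\bar g_{ij}\xi_{ij}|\le4J^2\le4\Delta$. Since $L\le\Delta^2$, Bernstein's inequality shows that, except with probability $n^{-3K}$,
$$\#\{\text{exceptional entries}\},\qquad\sum\xi_{ij}^2/z_{ij},\qquad\Big|\sum\bar g_{ij}\xi_{ij}\Big|\ \text{ (in both models)}\tag{7}$$
are all at most some $\Delta'=\tilde O(\Delta)$ that depends only on $n,L,K$.

Each sum $\sum_i\xi_{ij}$ is a centered integer that is at most $n$. It is therefore nonnegative with probability at least $1/(n+1)$. These $K$ sums are independent, and step 1 preserves totals. Thus, with probability at least $n^{-2K}$, the bounds (7) hold and $z'\in\mathcal Z_+$. Call this event *success*.

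**Comparison of likelihoods.** The *skeleton* $s$ consists of the list of labels and the power sums of the occupied moment boxes. Let $\mathcal C(s)$ be the set of lists compatible with it. Let $\mu_s(y)=\prod1/y_i!$, where the product is over the positions labeled by moment boxes. Conditionally on $s$, the law of $z'$ is proportional to $\mu_s$ on $\mathcal C(s)$.

We claim that on success, in both models,
$$\frac{f(z')}{\mu_s(z')}\ge e^{-\tilde O(\Delta)}\,\frac{f(z)}{\mu_s(z)}.\tag{8}$$
Group the assignments into orbits under permutations of the positions within each moment box, and keep the orbits that meet $\mathcal A$. The sum over an orbit has one factor $\operatorname{per}(\lambda_a^{z_i'})$ for each moment box. If $y$ is the lower corner of that box, then
$$\lambda_a^{z_i'}=\lambda_a^y\;y^{z_i'-y}\exp\langle\log(\lambda_a/y),\,z_i'-y\rangle.$$
The product of the middle factors is fixed by the first power sums. By Lemma 5(b), the inner products are $O(\Lambda^{-2})$. Lemma 3 therefore shows that undoing step 1 changes each orbit sum by a factor at most $\exp(Kn3^{-2\Lambda})\le2$.

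After undoing step 1, restrict the sum to $\mathcal A$. For integers $x\ge1$ and $|\xi|\le x/2$,
$$\log\frac{\lambda^{x+\xi}/(x+\xi)!}{\lambda^x/x!}\ge\xi\log\frac\lambda x-\frac{\xi^2}x.$$
By Jensen's inequality over $\mathcal A$, step 3 multiplies the restricted sum by at least $\exp(\sum\bar g_{ij}\xi_{ij}-\sum\xi_{ij}^2/z_{ij})\ge e^{-2\Delta'}$. Since $\mathcal A$ carries a fraction $e^{-\tilde O(\Delta)}$ of $f(z)$, this proves (8).

### A.5 Counting skeletons

Let $\mathcal S$ be the set of skeletons with at most $\Delta'$ exceptional positions that arise from any $z,\mathbf P,R$. We show that each uses $\tilde O(\Delta)$ distinct labels.

A unit cube in square-root coordinates meets $\tilde O(1)$ boxes. Hence there are $\tilde O(\Delta)$ occupied moment boxes, and it remains to count the cells of the boxes that meet the core. There $\omega=O(\Lambda^2)$. By Lemma 4, side $j$ of such a box containing $y\ne0$ has $\tilde O\big(\sqrt{|y|/(\omega(y)(1+y_j))}\big)$ cells. The total number of cells is thus at most $\tilde O(1)$ times
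$$\sum_{q\in\mathbb N^K,\ 1\le\|q\|_\infty\le\sqrt n}\omega(q_1^2,\dots,q_K^2)^{-K/2}\prod_j\frac{\|q\|_\infty}{1+q_j}.$$
Put $b=\max_jq_j$ and $r=b-\min_jq_j$.

* If $r\le b/2$, the summand is $O\big(\frac Bb(\frac J{1+r})^{K-1}\big)$. There are $O((1+r)^{K-2})$ vectors for each $(b,r)$, so these terms contribute $\tilde O(BJ^{K-1})$.
* If $r>b/2$, then $\omega\ge b^2/(4J^2)$ and the summand is $O(J^K\prod_j(1+q_j)^{-1})$. These terms contribute $\tilde O(J^K)$.

Both contributions are $\tilde O(\Delta)$. A label and its multiplicity take $O(\Lambda)$ bits to describe, and the power sums of a box take $\tilde O(1)$ bits. Up to reordering, $\mathcal S$ therefore has $e^{\tilde O(\Delta)}$ members. If $\rho(s)$ is the number of distinct reorderings of $s$, then
$$\sum_{s\in\mathcal S}1/\rho(s)\le e^{\tilde O(\Delta)}.\tag{9}$$

Distinct nonexceptional labels of a skeleton describe disjoint sets. Once the exceptional positions are chosen, a list thus determines all its labels. It is therefore compatible with at most $(Kn)^{\Delta'}$ reorderings of a given $s\in\mathcal S$. Both likelihoods are invariant under reordering, so (8) yields
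$$\Omega(\mathbf P,R)\ge e^{-\tilde O(\Delta)}\rho(s)\,\mathbb P(\text{success}\mid s)\,\frac{\mu_s(\mathcal C(s))}{\mu_s(z)}\min\{f_{\mathbf P}(z),f_R(z)\}.\tag{10}$$

Define $\kappa(z,s)$ as the product, over the positions labeled by cells, of the probability in Lemma 4 that $z_i$ selects that cell. Set it to zero unless $z$ has the right length, lies in the indicated boxes, and has the indicated power sums. This function does not depend on the two models, and it bounds the probability of producing $s$ from $z$. The first bound of Lemma 4 gives
$$\sum_{z\in\mathcal Z}\kappa(z,s)\mu_s(z)\le(n+1)^{K\Delta'}\mu_s(\mathcal C(s)).\tag{11}$$

Solve (10) for $\mathbb P(\text{success}\mid s)$, average over $s$, and use $\mathbb P(\text{success})\ge n^{-2K}$. This gives the inequality of Theorem 1 with
$$F(z)=e^{\tilde O(\Delta)}\sum_{s\in\mathcal S}\frac{\kappa(z,s)\,\mu_s(z)}{\rho(s)\,\mu_s(\mathcal C(s))}.$$
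By (9) and (11), $\sum_zF(z)\le e^{\tilde O(\Delta)}$. ∎

## B Proof of Theorem 3

We construct one null, many alternatives, and an intermediate tuple between the null and each alternative. A universal test must reject near every intermediate tuple, whereas each oracle has far fewer to cover.

**Parameters.** Put
$$m=\lfloor a\min\{L,\Delta\}\rfloor,\qquad b=\sqrt{n/(8m)},\qquad G=\lfloor a_1\sqrt{L/m}\rfloor,\qquad H=1+m/b.$$
We first fix a small $a_1$ and the constants $t_0,t_1,C_1,C_2$ below, none of which depends on $a$. For small $a$,
$$G^{K-1}/H\ge c\min\{(L/m)^{(K-1)/2},(\Delta/m)^{(K+2)/2}\}.$$
We can therefore choose $a$ so that
$$G^{K-1}\ge e^5C_1C_2H,\qquad(t_0+3)m\le L/2.\tag{12}$$
In particular, $m\log(C_1H)\le KmG^2\le L$. Finally, $\Delta\ge\sqrt L\,(n/L)^{1/(K+2)}$. The constants in the range of $L$ can thus be chosen so that $m/(\log n+\sqrt L)$ and $n/L$ exceed any required constant.

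**The distributions.** For $i\le m$, let $b_i=b(1+i/m)$ and $R(i)=b_i^2/n$. These masses sum to at most $1/2$. Symbols $m+1$ and $m+2$ share the remainder, with mass $r$ each, and we set $b_{m+1}=b_{m+2}=\sqrt{nr}$.

For each $i\le m$, choose $v_i\in\mathbb Z^K$ with coordinate sum zero and first $K-1$ coordinates in $\{1,\dots,G\}$. There are $G^{(K-1)m}$ choices of $v$. Put $u_i=v_i/b_i$ and
$$u_{m+1},\,u_{m+2}=-\frac1{2r}\sum_{i\le m}R(i)u_i\ \pm\ \zeta(1,-1,0,\dots,0).$$
Then $M_j(i)=R(i)(1+u_{ij})$ defines a tuple $\mathbf M$ of distributions. While the $u_{ij}$ are small,
$$A_0:=n\sum_j\mathrm{KL}(M_j\|R)\asymp n\sum_{i,j}R(i)u_{ij}^2.$$
At $\zeta=0$, Cauchy–Schwarz gives $A_0\le CmG^2\le L$. By continuity, we can choose $\zeta=O(\sqrt{L/n})$ so that
$$A_0=L+m\log(C_1H)\in[L,2L].$$
All $u_{ij}$ are then $O(\sqrt{L/n})$.

Let $P_j(i)\propto M_j(i)(1+u_{ij})^t$ and $A_1=n\sum_j\mathrm{KL}(M_j\|P_j)$. Each divergence is the cumulant generating function, at $t$, of the centered variable $\log(1+u_{ij})$ under $M_j$. Hence $A_1\asymp t^2L$ when $t\max|u_{ij}|\le1$. There are thus constants $0<t_1<t_0$ such that every value in $[L/2,L]$ is attained at some $t\in[t_1,t_0]$. Choose $t$ with
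$$A_1=L-(t_0+3)m.$$

Let $X_{ij}$ be the counts and $W=\sum_{i,j}X_{ij}\log(1+u_{ij})$. At sample size $(1+\eta)n$, the likelihood ratios are
$$\log\frac{d\mathbf M}{dR}=W,\qquad\log\frac{d\mathbf P}{d\mathbf M}=t\big(W-(1+\eta)A_0\big)-(1+\eta)A_1.\tag{13}$$

**The oracle.** Define
$$w_i(T)=\frac{\exp(-|\sqrt{T/K}-b_i|)}{4H},\qquad i\le m+2.$$
The first $m$ values $b_i$ have spacing $b/m$, so $\sum_iw_i(T)\le1$. For a count vector $y$, put
$$\phi(y)=1-\sum_iw_i(|y|)+\sum_iw_i(|y|)\prod_j(1+u_{ij})^{y_j}.$$
Let $\Phi$ be the product of $\phi$ over the observed symbols. The oracle rejects when $\Phi\ge e^{L+m}$, which is a symmetric test.

Under any Poisson null, $y$ is uniform multinomial given $|y|$. Since $\sum_ju_{ij}=0$, we get $\mathbb E\phi=1$. At fixed sample size $n$, it follows that $\mathbb E\Phi\le(e\sqrt n)^K\le e^m$. The type-I error is therefore at most $e^{-L}$.

Put $Y=\sum_i|\sqrt{|X_i|/K}-b_i|$. On the support of $\mathbf P$, keeping each symbol's own term in $\phi$ gives
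$$\log\Phi\ge W-(m+2)\log(4H)-Y.$$
Acceptance thus implies $W-A_0\le Y-m(\log C_1-4)$. Under the Poisson version of $\mathbf M$, the $|X_i|$ are independent with means $Kb_i^2$. By (2) and conditioning on the totals, $\mathbb E_{\mathbf M}e^{t_0Y}\le e^{Cm}$. Now (13) gives
$$\mathbb P_{\mathbf P}(\text{accept})\le\exp\big(-A_1+Cm-t_1m(\log C_1-4)\big)\le e^{-L}$$
for large $C_1$. Hence $\mathbf P\in\mathcal D(n,L)$ for every $v$.

**Universal tests.** Suppose that $\psi$ has sample size $(1+\eta)n$ with $0\le\eta\le m/L$, and error at most $e^{-L+m}$ at all these alternatives. Smaller sample sizes are covered by $\eta=0$. Let $E_v$ be the event that
$$|W-(1+\eta)A_0|\le m\qquad\text{and}\qquad\sum_{i\le m}\sum_j\Big(\frac{X_{ij}}{(1+\eta)b_i}-b_i-v_{ij}\Big)^2\le16Km.$$
Under $\mathbf M$, the variable $W$ has mean $(1+\eta)A_0$ and variance $O(L)$, and the double sum has mean at most $2Km$. Thus $\mathbb P_{\mathbf M}(E_v)\ge3/4$.

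A ball of radius $4\sqrt{Km}$ in $\mathbb R^{Km}$ contains at most $C_2^m$ integer points. Each data set therefore belongs to at most $C_2^m$ of the events $E_v$.

On $E_v$, (13) gives $d\mathbf P/d\mathbf M\ge e^{-L+2m}$. The type-II guarantee then yields $\mathbb E_{\mathbf M}[1-\psi;E_v]\le e^{-m}$, so $\mathbb E_{\mathbf M}[\psi;E_v]\ge1/2$. Also, $W\le A_0+3m$ on $E_v$. Changing measure to $R$ and summing over $v$, we obtain from (12)
$$\mathbb E_R\psi\ge\frac{G^{(K-1)m}}{2C_2^m}\,e^{-A_0-3m}\ge\tfrac12e^{-L+2m}>e^{-L+m}.$$
This contradicts the type-I guarantee. ∎

## C Proof of Lemma 2

Let $\psi$ be a symmetric test with error at most $e^{-L}$ at $\mathbf P$. Given samples of size $N$, let $\bar\psi$ be the average of $\psi$ over all ways of retaining $n$ points from each sample. The new symmetric test rejects when $\bar\psi\ge1/n$. Write $M=KN$ for the total number of points.

**Type-II error.** We use the entropy argument of [8]. Suppose that acceptance has probability $e^{-D}>0$ under $\mathbf P$, and let $\mu$ be the conditional law of the data given acceptance. The retained set $S$ contains each point with probability $1-\eta$. Shearer's inequality for relative entropy with respect to a product measure, followed by data processing, gives
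$$(1-\eta)D\ge\mathbb E_S\,\mathrm{KL}(\mu_S\|\mathbf P_S)\ge L\,\mathbb E_\mu(1-\bar\psi)-\log2\ge L-2.$$
Hence $D\ge L+\eta L-4$.

**Removing tiny null probabilities.** As in [6], we first reduce to nulls without very small atoms. Under a null $R$, a partition of the $M$ positions into groups of equal symbols, with sizes $t_i$, has probability $\sum_{\pi\text{ injective}}\prod_iR(\pi(i))^{t_i}$.

Let $\gamma$ be the total mass of the atoms smaller than $\varepsilon=M^{-2}$. Replace them by $\lceil\gamma/\varepsilon\rceil+M$ atoms of mass $\varepsilon$. For any $j\le M$ groups assigned to these atoms, the old contribution is at most $\gamma^j\varepsilon^{\sum t_i-j}$, and the new one is at least this large. The total mass is at most $1+2/M$, so normalizing loses a factor at most $e^2$. Up to this factor, we may assume that all atoms of $R$ are at least $e^{-\beta}$, where $\beta=\log(2M^2)$.

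**Type-I error.** Suppose now that rejection has probability $e^{-D}>0$ under $R$, and let $\mu$ be the conditional law given rejection. Put
$$\ell_l=\log\frac{\mu(x_l\mid x_1,\dots,x_{l-1})}{R(x_l)}.$$
Then $\ell_l\le\beta$ and $\sum_l\ell_l=D$ on the support of $\mu$.

Let $S$ now contain each position independently with probability $1-\eta$. Set $\psi_S=\psi(x_S)$ if $S$ has exactly $n$ points in each sample, and $\psi_S=0$ otherwise. Since $n$ is a mode of $\mathrm{Bin}(N,1-\eta)$,
$$\mathbb E_{\mu,S}\,\psi_S\ge\tau:=n^{-1}(N+1)^{-K}.$$
For fixed $S$, consider the process that draws the positions in $S$ from $R$ and the others from the conditionals of $\mu$, extended arbitrarily off its support. Its law dominates $\mu\exp(-\sum_{l\in S}\ell_l)$, and it makes $x_S$ an i.i.d. sample from $R$. Therefore
$$\mathbb E_\mu\Big[\psi_S\exp\Big(-\sum_{l\in S}\ell_l\Big)\Big]\le e^{-L}.\tag{14}$$

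For $0\le r\le e^\beta$ and $|s|\le1/(2\beta)$, we have
$$r(\log r)^2e^{|s\log r|}\le C\beta(r\log r-r+1).$$
Taylor's formula then gives, conditionally on the past,
$$\mathbb E_\mu e^{s\ell_l}\le1+(s+C\beta s^2)\,\mathbb E_\mu\ell_l,\qquad\text{where }\mathbb E_\mu\ell_l\ge0.$$
Take $s_l=\theta(\mathbf 1\{l\in S\}-1+\eta/2)$. Then $\mathbb Es_l=-\theta\eta/2$ and $\mathbb Es_l^2\le2\theta^2\eta$. With $\theta=c/\beta$ and $c$ small, iterating the last display yields $\mathbb E_{\mu,S}\exp(\sum_ls_l\ell_l)\le1$.

Put $u=\theta^{-1}\log(2/\tau)=O(\log^2n)$. By Markov's inequality, $\sum_{l\in S}\ell_l\le(1-\eta/2)D+u$ except with probability $\tau/2$. Combining this with (14),
$$\tau\le\tau/2+\exp\big((1-\eta/2)D+u-L\big).$$
It follows that $D\ge L+\eta L/2-O(\log^2n)$. ∎
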